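# The minimal growth rate of mistakes in stochastic minimization with dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yakowitz and Kollier (1992) conjectured that, when a measurable function on an infinite domain is minimized from noisy measurements, the expected number of $\varepsilon$-mistakes in $n$ decisions cannot grow more slowly than $(\log n)^2$. Their convergence theorem lets the noise at different points be dependent. We take the measurements at each test point to be i.i.d. in $[0,1]$, and the streams at any $r$ test points to be independent. In this model we prove the conjecture for every fixed $r$ and $0<\varepsilon<1/2$: one rule attains $O((\log n)^2)$ on all problems, and no rule attains $o((\log n)^2)$ on all problems. For pure random search, given a strict lower bound $q$ on the probability of drawing a good point, we also find the exact constant. On nondegenerate problems, the least expected loss of a consistent rule is asymptotically $C(\log n)^2/(2r)$, where $C$ solves one scalar equation. With fully independent noise, known results give nearly logarithmic growth. No fixed degree of independence does.

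*AMS Subject Classifications:* 62L05, 62C25, 62G99.

*Key words:* Automatic learning; infinite-armed bandits; random search; limited independence; common random numbers.

## 1. Background and aims

A learner with finitely many actions can hold its expected loss to order $\log n$, and the best coefficient is known (Lai and Robbins (1985), Burnetas and Katehakis (1996)). Black-box learning usually offers a continuum of actions and an objective with no useful regularity. The learner then seems to pay twice. It needs about $\log n$ test points to be confident that one of them is good, and about $\log n$ observations at each to tell which.

Yakowitz and Kollier (1992), in developing a learning method for blackjack, arrived in this way at the rate $(\log n)^2$. In the Remark closing their Section 2 they conjectured that it is best possible on an infinite domain. For finite domains, and for a countable list of actions, logarithmic or nearly logarithmic rates are available (Yakowitz and Lowe (1991), Lai and Yakowitz (1995)).

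The squared logarithm has since reappeared in work on infinite-armed bandits, notably in Chaudhuri and Kalyanakrishnan (2017) and Aziz et al. (2018). It was removed by de Heide et al. (2021), for cumulative regret when a known fraction of the arms is optimal, and by Gong and Sellke (2023), for the expected cost of identifying a good arm. These are the closest earlier results known to us. Both rest on independence between arms: a good arm may look bad, but many good arms are very unlikely to look bad together.

The theorem of Yakowitz and Kollier does not assume such independence. It asks for i.i.d. noise at each point and only orthogonality between points. Dependence between points is also routine in simulation, through common random numbers (Glasserman and Yao (1992)) and through generators with limited independence. With finitely many actions it leaves the logarithmic rate intact, since the usual confidence bounds treat one action at a time. We show that with infinitely many actions it changes the rate.

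Our aims are (1) to prove the conjecture, for arbitrary rules, when the noise streams are $r$-wise independent, and (2) to find the counterpart of the Lai–Robbins constant for random search in this setting. Section 2 does the first and Section 3 the second. Section 4 draws some consequences.

The choice of model matters. We read the hypotheses of the 1992 theorem as conditions on the noise attached to any fixed list of test points. An informal sentence in Section 2.1 of that paper suggests full independence instead. Under that reading the conjecture is false, as Section 4.4 deduces from the work of Gong and Sellke.

## 2. Stochastic minimization

### 2.1. The statistical setting

A problem has three ingredients:

- a Borel set $D$ in a Euclidean space, with a known probability density $p$;
- laws $F_x$ on $[0,1]$, measurable in $x\in D$, with means $f(x)$;
- an array of observations, described below.

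We write $p(G)$ for the probability of a set $G$, $T$ for a point drawn from $p$, and $f_{\min}$ for the essential minimum of $f$. The unit mass at $0$ is denoted by $H_0$.

At each time $n$, a *rule* chooses $x(n)$ on the basis of its past observations and its private randomization. Let $t(1),t(2),\ldots$ be its distinct *test points*, in order of first use. The $k$-th observation taken at $t(i)$ is $Y(i,k)$.

The array is specified for every list of test points, on one probability space independent of the rule's randomization. Row $i$ is a measurable function of $t(1),\ldots,t(i)$ and the sample point. The problem has *order* $r$ if, for every fixed list,

**(N1)** row $i$ is an i.i.d. sequence with law $F_{t(i)}$;

**(N2)** any $r$ rows are independent.

Order 2 implies that the noise variables $Y(i,k)-f(t(i))$ are orthogonal. Fully independent noise has every order. *Common random numbers*, meaning $Y(i,k)=\psi(t(i),U_k)$ with i.i.d. $U_k$, have order 1.

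Given $\varepsilon\ge0$, the points of
$$B=\{x: f(x)>f_{\min}+\varepsilon\}$$
are *mistakes*. Let $M(n)$ count the times $j\le n$ with $x(j)\in B$.

### 2.2. A stratified learning rule

Since $(D,p)$ is an atomless standard probability space, it has nested partitions into $1,2,4,\ldots$ cells of equal probability that generate the Borel sets up to null sets. Fix $0<\varepsilon<1/2$ and an integer $h\ge1$. Stage $j=h,h+1,\ldots$ runs as follows.

1. Take the partition with $2^{j-h}$ cells. Independently in each cell, draw a test point from the conditional law of $p$.
2. Observe each of these points $\lceil16\cdot2^j/\varepsilon^2\rceil$ times.
3. Play the one with the least sample mean $\lceil\exp(2^j)\rceil$ times.

### 2.3. A masking lemma

Our lower bounds improve the problem on a set $G$, and arrange that with appreciable probability all the improved points hide at once. The hiding probability does not decay with the number of points. The bits in the proof come from the polynomial construction of Joffe (1974); see also Benjamini et al. (2012).

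**Lemma 1.** *Take a problem of order $r$, a Borel set $G$, a constant $A\ge1$, and laws $F'_x$, measurable in $x$, with $F_x\le AF'_x$ on $G$ and $F'_x=F_x$ elsewhere. For $t(i)\in G$ put*
$$\Lambda(i,k)=\sum_{l\le k}\log\frac{dF_{t(i)}}{dF'_{t(i)}}(Y(i,l)).$$
*On an enlarged probability space there are a problem of order $r$ with laws $F'_x$ and events $\Gamma_s$, $s\ge1$, independent of the original array and of the rule's randomization, such that*
$$P[\Gamma_s]\ge\frac{2^{-rs}}{s(s+1)}\tag{2.1}$$
*and the following holds. Suppose that, up to time $n$ in the original problem, a rule uses at most $2^s$ test points in $G$, and that at each of them $\Lambda(i,k)\le\log(2^s/A)$ for all $k$ from $0$ to the number of observations taken. Then on $\Gamma_s$ its decisions and observations up to time $n$ are the same in both problems.*

**Proof.** Fix $s$ for the moment, and let $x\in G$. Let $\sigma$ be the first $k\ge0$ at which the log-likelihood ratio exceeds $\log(2^s/A)$. Let $P_x$ be the law of a sequence drawn from $F_x$ through index $\sigma$ and from $F'_x$ afterwards. Let $Q_x$ be the i.i.d. law with marginal $F'_x$.

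On the first $k$ coordinates, the density of $P_x$ with respect to $Q_x$ is the likelihood ratio stopped at $\sigma$. This is at most $2^s$, because one step multiplies it by at most $A$. Hence
$$Q_x=2^{-s}P_x+(1-2^{-s})P_x^*\tag{2.2}$$
for a probability kernel $P_x^*$.

Choose uniformly a polynomial of degree less than $r$ over the field with $2^s$ elements. For $l\le2^s$, let $\zeta_l$ indicate that it vanishes at the $l$-th element. For $l>2^s$, let the $\zeta_l$ be independent indicators of mean $2^{-s}$. These bits have mean $2^{-s}$ and are $r$-wise independent. The first $2^s$ all equal 1 with probability at least $2^{-rs}$.

Rows at points outside $G$ are left alone. Suppose $t(i)$ is the $l$-th test point in $G$. If $\zeta_l=1$, keep row $i$ through index $\sigma$ and continue with fresh draws from $F'_{t(i)}$. If $\zeta_l=0$, replace the row by a fresh draw from $P^*_{t(i)}$.

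By (2.2), the new rows satisfy (N1). For a fixed list, each is a function of its old row, its bit and its own fresh variables. These three families are mutually independent and each is $r$-wise independent, so (N2) holds.

Finally, choose $s$ independently at random, with probability $1/(s(s+1))$. The joint law of any $r$ rows is the same for all $s$, so (N1) and (N2) persist. Let $\Gamma_s$ be the event that $s$ is chosen and the first $2^s$ bits equal 1. On it, under the stated conditions, every entry requested by the rule is unchanged. The two runs therefore agree, by induction on time. □

### 2.4. A rate theorem

**Theorem 1.** *Let $0<\varepsilon<1/2$ and $r\ge1$.*

*(a) For any $c>0$, the rule of Section 2.2 with $h$ large enough satisfies*
$$EM(n)\le c(\log n)^2+O(1)$$
*on every problem of order $r$. The $O(1)$ term may depend on the problem.*

*(b) Suppose that a rule has $\liminf EM(n)/(\log n)^2=0$ on some problem of order $r$ with $\inf_D f>\varepsilon$ and $p(B)>0$. Then on another problem of order $r$ it has*
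$$\limsup_{n\to\infty}\frac{\log EM(n)}{\log n}=1.\tag{2.3}$$
*If $r=1$ and the first problem uses common random numbers, the second can be taken to use them too.*

*In particular, no rule has $EM(n)=o((\log n)^2)$ on all problems of order $r$.*

**Proof.** (a) The set $G=\{f\le f_{\min}+\varepsilon/2\}$ has $p(G)>0$. Fix $\delta\in(0,1)$. By martingale convergence, for large $j$ at least a fraction $p(G)/2$ of the cells give $G$ conditional probability at least $1-\delta$. So Step 1 misses $G$ with probability at most $\delta^{p(G)2^{j-h-1}}$. For a suitable $\delta$ this is at most $\exp(-2^{j+1})$.

By (N1) and Hoeffding's (1963) inequality, all sample means in Step 2 are within $\varepsilon/4$ of their expectations, except with probability $2^{j-h+1}\exp(-2^{j+1})$. Outside these two events the point played in Step 3 is not a mistake. Step 3 therefore contributes a finite expected number of mistakes over all stages.

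If stage $J>h$ has begun by time $n$, then $2^{J-1}\le\log n$. The observations in Step 2 then number at most
$$\sum_{j\le J}17\varepsilon^{-2}2^{2j-h}\le91\cdot2^{-h}\varepsilon^{-2}(\log n)^2 .$$
This proves (a).

(b) Choose times $n_k\uparrow\infty$ such that, with $L_k=\log n_k$, we have $EM(n_k)\le L_k^2/(2k^3)$. Call a test point *deep* if it is observed more than $L_k/k$ times by time $n_k$. With probability at least $1/2$ we have $M(n_k)\le L_k^2/k^3$, and then $B$ contains at most $L_k/k^2$ deep points.

For $Z\subset D$, let $\Omega_k(Z)$ be the event that $M(n_k)\le L_k^2/k^3$ and all deep points of $B$ lie in $Z$. Put
$$\delta_k=2^{-k-2}p(B),\qquad\rho_k=\delta_k^{L_k/k^2}=n_k^{-o(1)}.$$
Form a random set $Z$ by taking each cell of a fine partition independently with probability $\delta_k$. The average of $P[\Omega_k(Z)]$ over $Z$ is at least $\rho_k/2$. If the partition is fine enough, Chebyshev's inequality shows that $p(Z)>2\delta_k$ has probability less than $\rho_k/4$. So there is a deterministic $Z_k$ with
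$$p(Z_k)\le2\delta_k,\qquad P[\Omega_k(Z_k)]\ge\rho_k/4.\tag{2.4}$$

Let $G=B\setminus\bigcup_kZ_k$, so that $p(G)\ge p(B)/2$. Choose $0<\theta<\inf_Df-\varepsilon$ and put $F'_x=\theta F_x+(1-\theta)H_0$ on $G$. Apply Lemma 1 with $A=1/\theta$. The new objective is at most $\theta$ on $G$, so every point outside $G$ is now a mistake.

On $\Omega_k(Z_k)$, the original run takes at most $L_k^2$ observations in $G$, and at most $L_k/k$ at any one point of $G$. The conditions of the lemma thus hold with
$$s=\lceil\log_2(L_k^2A^{1+L_k/k})\rceil=o(L_k).$$
By (2.1) and (2.4), with probability at least $n_k^{-o(1)}$ the rule makes at least $n_k-L_k^2$ mistakes in the new problem. This gives (2.3).

For common random numbers, take independent uniform variables $U'_1,U'_2,\ldots$, and replace $Y(i,l)$ by $0$ when $t(i)\in G$ and $U'_l>\theta$. The event that $U'_l\le\theta$ for all $l\le L_k/k$ has probability $n_k^{-o(1)}$, and serves in place of $\Gamma_s$. □

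**Remark.** Part (a) allows any $c>0$ because stratification exploits the density points of a fixed measurable set. Rules that ignore locations cannot do this, and for them there is a sharp constant.

## 3. The exact constant for random search

### 3.1. Assumptions and preliminaries

A *random search rule* draws its test points independently from $p$ and makes no use of their locations. This is the usual infinite-armed bandit protocol. We may regard the whole list as drawn in advance. Conditionally on it, (N1) and (N2) hold.

We now allow any $\varepsilon\ge0$ and either of two losses. Let $\varphi(d)=1$ or $\varphi(d)=d$, and put
$$\ell(x)=\varphi(f(x)-f_{\min})\,1\{x\in B\},\qquad R(n)=\sum_{j\le n}\ell(x(j)).$$
The first choice gives $M(n)$. The second, with $\varepsilon=0$, gives the ordinary regret.

Fix $q\in(0,1)$. Let $f_q=\inf\{g:p(f\le g)>q\}$, and let $f_B$ be the essential infimum of $f$ over $B$, infinite if $p(B)=0$. A problem is *$q$-regular* if $f_q<f_B$.

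- For $\varepsilon>0$, this holds whenever $p(f<f_{\min}+\varepsilon)>q$.
- For $\varepsilon=0$, it says that the minimizers have probability greater than $q$ and are separated from the other points by a gap, as in de Heide et al. (2021).

A $q$-regular problem is *nondegenerate* if $f_{\min}>\varepsilon$ and $p(B)>q$. A rule is *consistent* if $ER(n)=o(n^\gamma)$ for every $\gamma>0$ on every $q$-regular problem of order $r$.

For a law $F$ on $[0,1]$ and $0<a\le1$, define
$$K(F,a)=\max_{0\le\rho\le1}\int\log(1-\rho+\rho y/a)\,F(dy).\tag{3.1}$$
This is the dual form, due to Honda and Takemura (2010), of the least Kullback–Leibler divergence from $F$ to a law with mean at most $a$. The *evidence* in row $i$ against a mean of at most $a$ is
$$Z(i,k;a)=\log\int_0^1\prod_{l\le k}\bigl(1-\rho+\rho Y(i,l)/a\bigr)\,d\rho.\tag{3.2}$$
It is nonincreasing in $a$.

The next lemma collects known facts, with short proofs. Part (i) follows Honda and Takemura. Part (iii) uses the bound of Cover (1991), which Agrawal et al. (2021) applied to $K$ in a similar way. We measure the distance between laws by the supremum distance between their distribution functions.

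**Lemma 2.** *(i) Let $F$ have mean $\mu>a$. Let $\rho$ attain (3.1) and put $d(y)=1-\rho+\rho y/a$. Then $F/d$ has mass at most 1. The law $F^\circ$ obtained by placing the remaining mass at $0$ has mean $a$. Also*
$$2(\mu-a)^2\le K(F,a)\le\log(1/a).$$

*(ii) For each $a_0>0$, $K$ is uniformly continuous in $(F,a)$ on $a\ge a_0$.*

*(iii) If $\hat F$ is the empirical law of the first $k$ entries of row $i$, then*
$$Z(i,k;a)\ge kK(\hat F,a)-\log(k+1).$$
*If the row is i.i.d. with mean at most $a$, then $P[\sup_kZ(i,k;a)\ge u]\le e^{-u}$.*

**Proof.** (i) The objective in (3.1) is concave and has positive slope at $0$, so $\rho>0$. Put $I_0=\int d^{-1}\,dF$ and $I_1=\int(y/a)d^{-1}\,dF$. The slope at $\rho$ is $I_1-I_0$, and $(1-\rho)I_0+\rho I_1=1$.

If $\rho<1$, then $I_0=I_1=1$. If $\rho=1$, then $F$ has no atom at $0$, and $I_0\le I_1=1$. In both cases $F^\circ$ has mean $a$, and the divergence from $F$ to $F^\circ$ equals $K(F,a)$. Pinsker's inequality gives the lower bound, and $d\le1/a$ gives the upper.

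(ii) Replacing $a$ by $a'$ changes the integrand by at most $|\log(a/a')|$. By concavity, restricting to $\rho\le1-\delta$ lowers the maximum by at most $\delta\log(1/a_0)$. For such $\rho$ the integrand has total variation at most $\log(1/(a_0\delta))$, and integration by parts finishes the argument.

(iii) The product in (3.2) is a nonnegative combination of the functions $\rho^l(1-\rho)^{k-l}$. The integral of each is at least $1/(k+1)$ times its maximum. For the last assertion, $e^Z$ is a nonnegative supermartingale starting at 1. □

For a nondegenerate problem, put $\ell_0=f_B-f_{\min}>0$. Almost everywhere on $B$ we have $\ell\ge\ell_0$ and $K(F_x,f_{\min})\ge K_0:=2\ell_0^2$. Define the bounded weight
$$w(x)=\ell(x)/K(F_x,f_{\min})\quad\text{on }B,\qquad w(x)=0\quad\text{elsewhere}.$$
As $c$ runs over $(0,\infty)$, $E\exp(-w(T)/c)$ increases continuously from $1-p(B)$ to 1. So there is a unique $C>0$ with
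$$E\exp(-w(T)/C)=1-q.\tag{3.3}$$

### 3.2. An algorithm for random search

#### 3.2.1. A selection procedure

The rule must choose a cheap subset of its test points that is very likely to contain a good one, even when the preliminary data are misleading. It does so by its own randomization.

Suppose we are given positive numbers $v_1,\ldots,v_k$ and $\lambda>0$. Write $\langle\cdot\rangle$ for the average over $i\le k$. Let $\hat c$ solve $\langle e^{-v_i/\hat c}\rangle=1-q$, and put $z_i=v_i/\hat c$. Group the indices into strata of equal $v_i$. From a stratum of size $k_\sigma$ and value $z_\sigma$, make
$$\left\lceil\lambda\,\frac{k_\sigma}{k}\,\frac{e^{-z_\sigma}}{\langle z_ie^{-z_i}\rangle}\right\rceil$$
independent uniform draws. Let $S$ be the set of all indices drawn.

**Lemma 3.** *For every set $G$ of at least $qk$ indices, $P[S\cap G=\emptyset]\le e^{-\lambda}$. If there are $\nu$ strata, then for any nonnegative $w_i$,*
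$$E\sum_{i\in S}w_i\le\lambda\frac{\langle w_ie^{-z_i}\rangle}{\langle z_ie^{-z_i}\rangle}+\nu\max_iw_i.\tag{3.4}$$

**Proof.** Let $h_\sigma$ be the fraction of stratum $\sigma$ that lies in $G$. Since $\log(1-h)\le(1-h)e^z-1-z$,
$$\log P[S\cap G=\emptyset]\le\frac{\lambda}{\langle z_ie^{-z_i}\rangle}\sum_\sigma\frac{k_\sigma}{k}\bigl(1-h_\sigma-e^{-z_\sigma}-z_\sigma e^{-z_\sigma}\bigr).$$
The weighted average of $1-h_\sigma$ is at most $1-q$, and that of $e^{-z_\sigma}$ equals $1-q$. So the right side is at most $-\lambda$. For (3.4), sum the expected weights of the individual draws. □

#### 3.2.2. The iterative step

Put
$$\eta_j=j^{-1/3},\qquad k_j=\lceil j^{3/2}\rceil,\qquad \mathrm{NP}(j)=k_1+\cdots+k_j,$$
$$L_j=j(j+1),\qquad u(j,b)=(L_j-L_{b-1})/r.$$
The rule takes a new observation only when it needs an entry that it has not yet seen, or in Step 6. Stage $j=1,2,\ldots$ is as follows.

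1. *Pilot.* Draw $k_j$ new test points, forming *block* $j$. For each $i\le\mathrm{NP}(j)$, let $\hat F_i$ and $m_i$ be the empirical law and mean of the first $j$ entries of row $i$. Let $I$ minimize $m_i$. Put $m_*=m_I$ and $a_j=m_*-3\eta_j$.

2. *Selection.* Give index $i$ in block $j$ the raw weight $0$ if $m_i\le m_*+\varepsilon+2\eta_j$, and otherwise the raw weight
$$\varphi(m_i-m_*)/K(\hat F_i,\max(m_*,\eta_j)).$$
Let $v_i$ be the smaller of $1/\eta_j$ and the least multiple of $\eta_j$ exceeding the raw weight. Select a subset $S_j$ of the block by Section 3.2.1, with $\lambda=2j$. Keep this set permanently.

3. *Retests.* Skip this step if $a_j\le0$. Otherwise, for each $b\le j$ and $i\in S_b$, read row $i$ until $Z(i,k;a_j)\ge u(j,b)$ for some $k\in[j,j^3]$. The test fails if this has not happened by $k=j^3$.

4. *Check.* Test whether the mean of the first $j^3$ entries of row $I$ is at most $m_*+2\eta_j$.

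5. *Leader.* If no test has failed, the leader is $t(I)$. Otherwise read the first $j^3$ entries of all $\mathrm{NP}(j)$ rows, and let the leader be a point with the least mean.

6. *Play.* Play the leader $\lceil\exp(j^2)\rceil$ times.

The rule uses $q$, $r$, $\varepsilon$ and $\varphi$. It needs no horizon and no other knowledge of the problem.

### 3.3. An optimality theorem

**Theorem 2.** *Fix $\varepsilon\ge0$, $\varphi$, $q\in(0,1)$ and $r\ge1$.*

*(a) On every nondegenerate $q$-regular problem of order $r$, every consistent random search rule satisfies*
$$\liminf_{n\to\infty}\frac{ER(n)}{(\log n)^2}\ge\frac{C}{2r},\tag{3.5}$$
*where $C$ is given by (3.3).*

*(b) The rule of Section 3.2 is consistent. On every nondegenerate $q$-regular problem of order $r$, it satisfies*
$$\lim_{n\to\infty}\frac{ER(n)}{(\log n)^2}=\frac{C}{2r}.\tag{3.6}$$

The constant is the area of a triangle. All good points can hide up to evidence level $u$ with probability about $e^{-ru}$. The points examined beyond that level must therefore miss the good set with probability at most about $e^{ru}/n$. The cheapest such collection has total weight $C(\log n-ru)$, and integrating over $u$ gives (3.6).

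**Proof of (a).** Write $L=\log n$, and suppose (3.5) fails. Choose $\beta$ and $c$ with
$$\liminf ER(n)/L^2<\beta,\qquad 2r\beta<c<C.$$
By Markov's inequality, $P[R(n)\le\beta L^2]$ is bounded away from zero along a subsequence. We work along it.

Choose $\delta\in(0,1/(r+1))$, and then $\theta\in(0,1/2)$, so small that
$$(1+4\theta/K_0)\beta<\frac{c}{2r}\bigl(1-(r+1)\delta\bigr)^2,\qquad r\theta\le\delta/4,\tag{3.7}$$
and so that $a=(1-\theta)f_{\min}$ exceeds $\varepsilon$. Put $a_0=a-\varepsilon$ and $A=1/a_0$. Finally, choose $\pi\in(0,1)$ with
$$(1-\pi)^{\beta\log A/(\ell_0\delta)}\ge e^{-\delta/4}.\tag{3.8}$$

*(i) The alternative problem.* The rule ignores locations, so we may attach to each point an independent uniform coordinate, on which the original problem does not depend. A measure isomorphism carries any problem on $D\times[0,1]$ back to $D$.

Use this coordinate to label the points of $B$. A point is an *anchor* with probability $\pi$. If it is not an anchor, it is *improved* with probability $1-e^{-w(x)/c}$. Let $G$ be the set of labelled points. Since $c<C$, equation (3.3) shows that $G$ has probability greater than $q$.

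Apply Lemma 2(i) to $F_x$ and $f_{\min}$, obtaining $d_x$ and $F_x^\circ$. Put
$$F'_x=(1-\theta)F_x^\circ+\theta H_0\quad\text{at improved points},$$
$$F'_x=\frac{a_0}{f(x)}F_x+\Bigl(1-\frac{a_0}{f(x)}\Bigr)H_0\quad\text{at anchors}.$$
The means are $a$ and $a_0$, respectively, and $F_x\le AF'_x$ in both cases. Let Lemma 1 supply the new problem.

Its essential minimum is $a_0$. No point of $G$ is a mistake, and almost every other point is a mistake with mean at least $f_{\min}>a$. Thus the new problem is $q$-regular, and its loss outside $G$ is at least $f_{\min}-a_0>0$.

*(ii) Likelihood ratios.* At an improved point, each term of $\Lambda$ is at most
$$\xi_x(y)=\log\frac{\max(d_x(y),\theta)}{1-\theta}.$$
These functions are uniformly bounded. Since $\int d_x^{-1}\,dF_x\le1$, truncation at $\theta$ raises the mean of $\log d_x$ by at most $\theta$. Hence $\int\xi_x\,dF_x\le K(F_x,f_{\min})+3\theta$.

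Put $\kappa_i=K(F_{t(i)},f_{\min})+4\theta$. For a test point in $B$, Hoeffding's lemma and the maximal inequality show that
$$\sum_{l\le k}\xi_{t(i)}(Y(i,l))\le\kappa_ik+\theta L\quad\text{for all }k,\tag{3.9}$$
except with probability exponentially small in $L$.

If $R(n)\le\beta L^2$, at most $\beta L^2/\ell_0$ observations are taken in $B$. Apply a union bound to the first $\beta L^2/\ell_0$ members of the list that lie in $B$. It follows that, with probability bounded away from zero, $R(n)\le\beta L^2$ and (3.9) holds at every point of $B$ used. Call this event $\Omega$. It does not involve the labels.

*(iii) A neglected level.* Let $T_i$ be the number of observations at $t(i)$ by time $n$ in the original problem. Summing over test points in $B$, put
$$W(u)=\sum_iw(t(i))\,1\{\kappa_iT_i>u\}.$$
On $\Omega$,
$$\int_0^\infty W(u)\,du=\sum_iw(t(i))\kappa_iT_i\le(1+4\theta/K_0)\beta L^2.$$
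If $ru+W(u)/c>(1-\delta)L$ held throughout $[\delta L,(1-\delta)L/r]$, this integral would be at least $c(1-(r+1)\delta)^2L^2/(2r)$. That contradicts (3.7).

Now $W$ is nonincreasing, so we may round the offending level up to an integer. By the pigeonhole principle, there is a deterministic integer $u\in[\delta L,L+1]$ such that
$$\Omega'=\Omega\cap\{ru+W(u)/c\le(1-\delta)L+r\}\tag{3.10}$$
has probability at least a constant times $1/L$.

*(iv) Hiding the good points.* Condition on an original run in $\Omega'$. The labels remain independent. Require of the test points in $B$ that

- none with $\kappa_iT_i>u$ is improved;
- none with $T_i>\delta L/\log A$ is an anchor.

The second requirement concerns at most $\beta L\log A/(\ell_0\delta)$ points. By (3.8), both requirements hold with conditional probability at least $\exp(-W(u)/c-\delta L/4)$.

When they hold, $\Lambda(i,k)\le u+\theta L$ for all $k\le T_i$ at every labelled point. For improved points this follows from (3.9), and for anchors from $\Lambda(i,k)\le k\log A$.

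Take the least $s$ with $2^s\ge Ae^{u+\theta L}$. For large $n$ we also have $2^s\ge\beta L^2/\ell_0$, so Lemma 1 applies. Combining (2.1), (3.7) and (3.10), we find that the new run has at most $\beta L^2/\ell_0$ observations in $G$ with probability at least
$$\text{const}\cdot L^{-3}\exp\bigl(-(1-\delta)L-r\theta L-\delta L/4\bigr)\ge\text{const}\cdot L^{-3}n^{-1+\delta/2}.$$
Its expected loss is therefore at least a constant times $L^{-3}n^{\delta/2}$ along the subsequence. This contradicts consistency. □

**Proof of (b).** We first bound the loss in Step 6 on every $q$-regular problem, and then the remaining loss on nondegenerate problems.

*(i) The leader is seldom a mistake.* We may assume $p(B)>0$. Fix $g\in(f_q,f_B)$, and call a point *good* if $f\le g$. Good points have probability greater than $q$. Take $j$ so large that $g+6\eta_j<f_B$.

Except with probability
$$(1-q)^{\mathrm{NP}(j)}+2\mathrm{NP}(j)\exp(-2j^{7/3})=O(e^{-L_j}),$$
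some test point is good, and the mean of the first $j^3$ entries of each of the $\mathrm{NP}(j)$ rows is within $\eta_j$ of its expectation. In that case a leader chosen after a failed test has $f\le g+2\eta_j$. If no test fails and $a_j<g$, the leader has
$$f\le m_*+3\eta_j<g+6\eta_j.$$
Neither leader is a mistake. It remains to bound the probability of the event $\Omega_j$ that no test fails and $a_j\ge g$.

For a good test point put $V_i=\sup_kZ(i,k;g)$. For $b\le j$, let $Q_b$ be the event that at least $r$ good points among the first $\mathrm{NP}(j)$ have $V_i\ge u(j,b)$. Let $Q_{j+1}$ be the sure event. By (N2) and Lemma 2(iii),
$$P[Q_b\mid\text{test points}]\le\mathrm{NP}(j)^r\exp\bigl(-(L_j-L_{b-1})\bigr),\qquad1\le b\le j+1.\tag{3.11}$$
Let $b^*$ be the first $b$ for which $Q_b$ occurs. It is determined by the test points and the array.

Let $G_b$ consist of the good indices in block $b$ with $V_i<u(j,b)$. For $b<b^*$, it omits fewer than $r$ of the good indices of that block. On $\Omega_j$, monotonicity of $Z$ in $a$ forces $S_b\cap G_b=\emptyset$.

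Given the test points and the entire array, the sets $S_b$ are independent. By Lemma 3, for $b<b^*$ the conditional probability that $S_b$ misses $G_b$ is at most $\chi_b$. Here $\chi_b=e^{-2b}$ if block $b$ has at least $qk_b+r$ good points, and $\chi_b=1$ otherwise.

The $\chi_b$ depend only on the test points, and are independent. For large $b$, the probability that $\chi_b=1$ is exponentially small in $k_b\ge b^{3/2}$. Hence $\prod_{b'<b}E\chi_{b'}=O(e^{-L_{b-1}})$, uniformly in $b$. Summing over the values of $b^*$ and using (3.11),
$$P[\Omega_j]\le\sum_{b=1}^{j+1}\mathrm{NP}(j)^re^{-(L_j-L_{b-1})}\prod_{b'<b}E\chi_{b'}=O\bigl(j\,\mathrm{NP}(j)^re^{-L_j}\bigr).\tag{3.12}$$
Since $L_j=j^2+j$, the expected loss in Step 6 is summable over all stages.

By time $n$, no stage beyond $J=\lfloor1+\sqrt{\log n}\rfloor$ has begun. Steps 1–5 have then taken at most $\mathrm{NP}(J)J^3=O(J^{11/2})$ observations. This proves consistency.

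*(ii) Typical stages.* Assume now that the problem is nondegenerate. Let $E_j$ be the event that both of the following hold.

- For all $i\le\mathrm{NP}(j)$ and $j\le k\le j^3$, the empirical law of the first $k$ entries of row $i$ is within $\eta_j$ of $F_{t(i)}$.
- The empirical laws of $f(t(i))$ and $w(t(i))$ over block $j$ are within $\eta_j$ of the laws of $f(T)$ and $w(T)$.

For $k$ i.i.d. observations, a distance exceeding $\eta$ has probability at most $2e^{-2k\eta^2}$ (Massart (1990)). So $P[E_j^c]$ decays faster than any power of $j$. In (ii) and (iii), limits on $E_j$ are uniform over that event.

On $E_j$ we have $m_*\ge f_{\min}-\eta_j$ and $m_*\to f_{\min}$. Thus $a_j\to f_{\min}>0$. For large $j$, the point $t(I)$ is not a mistake, and it passes Step 4.

The first $j^3$ entries of every row in use have mean at least $m_*-2\eta_j=a_j+\eta_j$. Lemma 2 then gives
$$Z(i,j^3;a_j)\ge2j^{7/3}-\log(j^3+1)\ge L_j$$
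for large $j$. So no test fails.

Fix $\delta\in(0,1)$. By Lemma 2(ii) and (iii), for large $j$ the number of entries read in Step 3 at a mistaken point $i\in S_b$ is at most
$$j+1+\frac{u(j,b)+\log(j^3+1)}{(1-\delta)K(F_{t(i)},f_{\min})}.\tag{3.13}$$

*(iii) The weight of a selected set.* Write $w_i=w(t(i))$, and work on $E_j$ within block $j$.

A point outside $B$ gets raw weight $0$. A point of $B$ gets either raw weight $0$ or, by Lemma 2(ii), raw weight $w_i+o(1)$. The first possibility requires
$$f_{\min}+\varepsilon<f(t(i))\le f_{\min}+\varepsilon+o(1),$$
and such points make up a vanishing fraction of the block. Thus the $v_i$ are bounded and $\langle|v_i-w_i|\rangle\to0$.

It follows that $\langle e^{-v_i/c}\rangle\to Ee^{-w(T)/c}$ for each $c>0$, and so $\hat c\to C$. The ratio in (3.4) therefore tends to
$$\frac{E[w(T)e^{-w(T)/C}]}{E[(w(T)/C)e^{-w(T)/C}]}=C.$$
There are at most $j^{2/3}+1$ strata. Outside $E_j$, the selected weight is $O(k_j)$. Consequently
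$$E\sum_{i\in S_j}w_i\le(C+o(1))\,2j.\tag{3.14}$$

*(iv) Summation.* The event that $E_j$ fails for some $j\in[\sqrt J,J]$ contributes $o(1)$ to the expected loss in Steps 1–5. The stages before $\sqrt J$ contribute $O(J^{11/4})$. The pilots, together with the terms $j+1$ in (3.13), contribute $O(J\,\mathrm{NP}(J))=O(J^{7/2})$.

Entries are reused from stage to stage, and (3.13) increases with $j$. Hence, by (3.14) and part (i),
$$ER(n)\le O(J^{7/2})+\frac1{1-\delta}\sum_{b\le J}\bigl(u(J,b)+\log(J^3+1)\bigr)\,E\sum_{i\in S_b}w_i\le\frac{C+o(1)}{1-\delta}\cdot\frac{L_J^2}{2r}.$$
The last step uses $2b=L_b-L_{b-1}$ and
$$\sum_{b\le J}(L_b-L_{b-1})(L_J-L_{b-1})\sim L_J^2/2.$$
Since $L_J\sim\log n$ and $\delta$ is arbitrary, the upper limit in (3.6) is at most $C/(2r)$. Part (a) gives the lower limit. □

## 4. Consequences for learning

### 4.1. The size of the constant

Jensen's inequality and (3.3) give
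$$C\le Ew(T)/\log(1/(1-q)),$$
and $C\sim Ew(T)/q$ as $q\to0$. Thus, for small $q$, the optimal loss is about the sum of the finite-action terms $w\log n$ over $(\log n)/(2rq)$ randomly drawn points.

If $w$ takes a single value $w_0$ on $B$, then
$$C=\frac{w_0}{\log\bigl(p(B)/(p(B)-q)\bigr)}.$$
For example, let the observations be Bernoulli, with mean $0.4$ on a tenth of $D$ and $0.6$ elsewhere. With $\varepsilon=0.1$ and $q=0.05$, the optimal expected number of mistakes is asymptotically about $108(\log n)^2/r$.

### 4.2. Random search without a bound on the good set

**Corollary.** *Let $\varepsilon>0$. Suppose that a random search rule has $EM(n)=o(n^\gamma)$, for every $\gamma>0$, on all problems of order $r$. Then $EM(n)/(\log n)^2\to\infty$ on every such problem with $f_{\min}>\varepsilon$ and $p(B)>0$.*

**Proof.** The problem is $q$-regular and nondegenerate for all small $q$, and the rule is consistent for each $q$. Apply (3.5), noting that $C\to\infty$ as $q\to0$. □

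So a rule that attains $O((\log n)^2)$ on all problems must use the locations of its test points, as the rule of Section 2.2 does.

### 4.3. The error of a single decision

Observing each of about $\sqrt n$ random points about $\sqrt n$ times gives error probability $\exp(-c\sqrt n)$, for some $c>0$ depending on the problem. This is the balanced form of bound (2.8) in Yakowitz and Kollier (1992). With independent noise, the exponent can be raised to order $n/(\log n)^2$ (Gong and Sellke (2023)). At any finite order it cannot be raised.

**Proposition.** *For $0\le\varepsilon<1/2$ and $r\ge1$, there are a problem of order $r$ and a constant $c$ with the following property. For every random search rule and every $n$, any test point recommended after $n$ observations is a mistake with probability at least $\exp(-c\sqrt n)$.*

**Proof.** Start with the problem in which every observation equals 1. Take $p(G)=1/2$, let $F'_x$ be Bernoulli with mean $1/2$ on $G$, and apply Lemma 1 with $A=2$. In the new problem, all points outside $G$ are mistakes.

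In the original run, at most $\sqrt n$ points are observed more than $\sqrt n$ times. These points and the recommended one all lie outside $G$ with probability at least $2^{-\sqrt n-1}$. The conditions of the lemma then hold with $s=\lceil\sqrt n\rceil+2$, and (2.1) gives the result. □

### 4.4. Fully independent noise

Theorem 1.1 of Gong and Sellke (2023) concerns independent Bernoulli arms drawn from an arbitrary distribution. It provides a procedure that returns, with probability at least $1-\delta$, an arm within $\varepsilon'$ of the best $\eta$-fraction. The expected number of observations is
$$O\bigl(\log(1/\delta)\log(1/\eta)/(\eta\varepsilon'^2)\bigr).$$
Randomized rounding extends it to observations in $[0,1]$.

Fix $\varepsilon>0$. In stage $j$, run this procedure with $\varepsilon'=\varepsilon/2$, $\delta=\exp(-2^j)$ and a value of $\eta$ that decreases slowly to $0$. Then play its output $\lceil\exp(2^j)\rceil$ times. For any prescribed $h(n)\uparrow\infty$, a slow enough decrease gives
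$$EM(n)=O(h(n)\log n)$$
on every problem with independent noise. The conjecture therefore fails under full independence.

Theorem 1(b) shows the price of this improvement. For $0<\varepsilon<1/2$, any rule with $o((\log n)^2)$ expected mistakes under independent noise has, for every fixed $r$, a problem of order $r$ on which its expected mistakes are $n^{1-o(1)}$ along a subsequence.

Comparing blackjack strategies on a common sequence of shuffles is an instance of order 1. Our lower bounds do not say that blackjack itself is a hard case. They say that a black-box method which shares its random numbers in this way cannot guarantee a rate below $(\log n)^2$.

## References

Agrawal, S., S. Juneja and W.M. Koolen (2021). Regret minimization in heavy-tailed bandits. *Proc. 34th Conference on Learning Theory*.

Aziz, M., J. Anderton, E. Kaufmann and J. Aslam (2018). Pure exploration in infinitely-armed bandit models with fixed-confidence. *Proc. Algorithmic Learning Theory*. arXiv:1803.04665.

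Benjamini, I., O. Gurel-Gurevich and R. Peled (2012). On K-wise independent distributions and Boolean functions. arXiv:1201.3261.

Burnetas, A.N. and M.N. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* **17**, 122–142.

Chaudhuri, A.R. and S. Kalyanakrishnan (2017). PAC identification of a bandit arm relative to a reward quantile. *Proc. 31st AAAI Conference on Artificial Intelligence*.

Cover, T.M. (1991). Universal portfolios. *Math. Finance* **1**, 1–29.

de Heide, R., J. Cheshire, P. Ménard and A. Carpentier (2021). Bandits with many optimal arms. *Adv. Neural Inform. Process. Systems* **34**. arXiv:2103.12452.

Glasserman, P. and D.D. Yao (1992). Some guidelines and guarantees for common random numbers. *Management Sci.* **38**, 884–908.

Gong, X.-Y. and M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

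Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Honda, J. and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *Proc. 23rd Conference on Learning Theory*, 67–79.

Joffe, A. (1974). On a set of almost deterministic k-independent random variables. *Ann. Probab.* **2**, 161–162.

Lai, T.L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

Lai, T.L. and S. Yakowitz (1995). Machine learning and nonparametric bandit theory. *IEEE Trans. Automat. Control* **40**, 1199–1209.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

Yakowitz, S. and M. Kollier (1992). Machine learning for optimal blackjack counting strategies. *J. Statist. Plann. Inference* **33**, 295–309.

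Yakowitz, S. and W. Lowe (1991). Nonparametric bandit methods. *Ann. Oper. Res.* **28**, 297–312.
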